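# Learning to Reason with Short Alternation-Free Queries: A Conditional Rank Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract** In the learning to reason (L2R) framework, an agent estimates the probabilities of relational queries and is corrected when it errs. Few mistakes are known to suffice for every query language, but the algorithm that achieves this relies on weighted model counting. We ask which languages can be learned efficiently by any method. Fix the relation symbols, and consider queries over $n$ constants that are Boolean combinations of existential sentences, have no equality, and have length $O(\log n/\log\log n)$. For an arbitrary language of such queries, the answer depends on its *rank*, the dimension of the linear space spanned by its queries. One additive algorithm, which performs no logical inference, is efficient whenever the rank is polynomial. Assuming pseudorandom generators with growing locality $r$, seed length polynomial in $r$ and $r^{\Omega(r)}$ outputs, no algorithm is efficient otherwise. The characterization fails if the length bound is relaxed or equality is admitted. Assuming generators of constant locality and polynomial stretch, we also classify all classes of equality-free first-order query templates, with no restriction on length or quantifiers.

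**Keywords** Learning to reason · Online learning · Relational probabilistic reasoning · Dichotomy theorems · Local pseudorandom generators

## 1 Introduction

An agent that works in an uncertain relational domain is rarely asked the same question twice. Consider a dispatcher's assistant that must say how likely it is that three given depots share an open supply route. When its estimate is corrected, we would like it to do better on other depots as well. Whether this is computationally possible depends on the language from which the questions are drawn.

Koriche (2008) made the problem precise by extending the *learning to reason* framework of Khardon & Roth (1997) to degrees of belief. The environment is an unknown distribution over relational structures. The agent estimates the probability of each incoming query, and is charged a mistake if its squared error exceeds a tolerance $\gamma$. Koriche showed that an exponentiated gradient algorithm makes $O(d/\gamma)$ mistakes on any query language, where $d$ is the number of ground atoms. Each prediction, however, requires a weighted model count. He identified three classes of conjunctive languages for which this count is tractable, and asked about more expressive languages, other learning strategies, and qualitative feedback.

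Sufficient conditions of this kind do not locate the boundary of efficient learning to reason. The hardness of counting excludes one algorithm, whereas the agent is free to use any representation, even one that describes no probability distribution.

This study locates the boundary for short queries. We fix the relation symbols and let the number $n$ of constants grow. As in Koriche's work, the logic has no equality. A language may be *any* set of queries of length $O(\log n/\log\log n)$ that are Boolean combinations of existential sentences. Joins, negations and unions are allowed, and no closure property is required. We show that the relevant quantity is the rank $\rho$ of the matrix recording which query is true in which world.

On the positive side, we analyze an algorithm in which each past mistake casts a vote, weighted by its syntactic resemblance to the current query. The algorithm knows nothing about the language, and only needs to be told whether a wrong estimate was too high or too low. On the languages above it makes at most $n^{O(1)}\rho/\gamma$ mistakes.

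On the negative side, we prove a structure theorem: in each such language of large rank, the degrees of belief can be made to display the output of any local function of suitable size. This part is unconditional. If pseudorandom generators of growing locality and long stretch exist (Assumption 2), it follows that every reasoner running in time polynomial in $n$, $\rho$ and $1/\gamma$ makes $\rho^{\Omega(1)}$ mistakes at some tolerance $\gamma\ge\rho^{-o(1)}$, once $\rho$ exceeds a fixed polynomial in $n$.

Under that assumption, then, these languages are efficiently learnable exactly when their rank is polynomial, and *one algorithm learns all those that can be learned*. For short queries of the conjunctive kind studied by Koriche, the criterion becomes severe: the language must contain only polynomially many queries. A second dichotomy covers query templates of any length and quantifier structure, and assumes generators of constant locality (Assumption 1).

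Section 2 introduces queries and their rank, and Section 3 the learning framework. The algorithm is presented in Section 4 and the dichotomies in Section 5. Section 6 discusses related work and Section 7 lists open questions. Three proofs are deferred to the Appendix.

## 2 Relational Queries

### 2.1 Languages and Their Rank

Fix a finite set of relation symbols, at least one of positive arity. The constants are the elements of $[n]=\{1,\dots,n\}$, and there is a single sort. A *world*, or Herbrand interpretation, is a structure with domain $[n]$. The number $d$ of ground atoms satisfies $n\le d\le n^{O(1)}$, so we measure complexity in terms of $n$.

Formulas are built from atoms and $\top$ with the usual connectives and quantifiers. There are no function symbols and no equality. A *query* is a sentence, whose variables we always name $y_1,y_2,\dots$ in order of first occurrence. Its *length* is its number of symbols, a constant or variable counting as one. An *environment* is a distribution $\mathcal P$ over worlds, and $\mathbf{Pr}_{\mathcal P}(Q)$ is the probability that $Q$ is true.

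**Definition 1** A *query language* $\mathcal Q$ is a sequence of finite sets $\mathcal Q_n$ of queries over $[n]$, each containing a satisfiable query.

- $\mathcal Q$ is *short* if the queries of $\mathcal Q_n$ have length $O(\log n/\log\log n)$.
- $\mathcal Q$ is *alternation-free* if each query is a Boolean combination of sentences $\exists\bar y\,\theta$ and $\forall\bar y\,\theta$, with $\theta$ quantifier-free and $\bar y$ possibly empty.
- The *rank* $\rho=\rho(n)$ is the real rank of the matrix whose entry $(Q,I)$, for $Q\in\mathcal Q_n$ and a world $I$, is $1$ if $I\models Q$ and $0$ otherwise.

*Example 1* Suppose that there are $k$ alarms, and that person $a_i$ is on call for alarm $i$. Let $Q_a$ say that some $i\le k$ satisfies $\mathsf{Rings}(i)$, and that $\mathsf{Awake}(a_i)$ holds for the least such $i$. Written as a nested conditional, $Q_a$ has length $O(k)$. The $n^k$ queries $Q_a$ are pairwise inequivalent. Yet each is a sum of $k$ exclusive events, the $i$th depending only on $(i,a_i)$. So their rank is at most $kn$.

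### 2.2 Templates and Interactions

Replace the distinct constants of a query, in order of first occurrence, by *placeholders* $x_1,\dots,x_k$. The result is its *template* $\varphi$, and the query is written $\varphi(a)$ for a tuple $a$ of distinct constants. For any structure $J$ and any tuple $b$ of $k$ elements of $J$, distinct or not, $\varphi^J(b)\in\{0,1\}$ denotes the truth value of $\varphi$ at $b$. The restriction of $a$ to the positions in $T$ is written $a_T$.

Given tuples $b^0,b^1$ and a set $S\subseteq[k]$, let $b^S$ agree with $b^1$ on $S$ and with $b^0$ elsewhere.

**Definition 2** A set $T\subseteq[k]$ is an *interaction* of $\varphi$ if there are a finite structure $J$ and tuples $b^0,b^1$ in $J$ such that

$$\sum_{S\subseteq T}(-1)^{|T\setminus S|}\varphi^J(b^S)\neq0. \tag{1}$$

We call $(J,b^0,b^1)$ a *witness*, of size $|J|$. The *order* of $\varphi$ is the largest size of an interaction, or $0$ if there is none. The set of *patterns* of $\mathcal Q_n$ is

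$$\Pi_n=\{(\varphi,T,a_T):\varphi(a)\in\mathcal Q_n\text{ and }T\text{ is an interaction of }\varphi\}.$$

**Lemma 1** *For every environment $\mathcal P$, there are numbers $c(\varphi,T,y)$ indexed by $\Pi_n$, with $|c(\varphi,T,y)|\le2^{|T|}$, such that every $\varphi(a)\in\mathcal Q_n$ satisfies*

$$\mathbf{Pr}_{\mathcal P}(\varphi(a))=\sum_{T\text{ interaction of }\varphi}c(\varphi,T,a_T).$$

*In particular, $\rho\le|\Pi_n|$.*

*Proof* Suppose first that $\mathcal P$ is concentrated on a world $I$. For each $T\subseteq[k]$, let $c(\varphi,T,a_T)$ be the sum in (1) with $J=I$, $b^0=(1,\dots,1)$ and $b^1=a$. It depends on $a$ only through $a_T$, has absolute value at most $2^{|T|}$, and vanishes unless $T$ is an interaction. By Möbius inversion, these numbers add up to $\varphi^I(a)$. Averaging over $I$ gives the general case. Finally, each column of the matrix in Definition 1 lies in the image of one linear map defined on $\mathbb R^{\Pi_n}$. □

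A *positive conjunctive query* is an existentially quantified conjunction of atoms. A *decomposable conjunctive query* (Koriche, 2008) is a conjunction of sentences $\exists\bar y\,L$ or $\forall\bar y\,L$, where $L$ is a literal and no ground atom is an instance of the atoms of two conjuncts. Both kinds are alternation-free. The next property is proved in the Appendix.

**Proposition 1** *If $\varphi$ is the template of a positive or decomposable conjunctive query with $k$ constants, then $[k]$ is an interaction of $\varphi$.*

*Example 2* Let $\psi$ be a sentence that mentions neither constants nor $\mathsf R$. The template $\psi\wedge\mathsf R(x_1)\wedge\dots\wedge\mathsf R(x_k)$ has order $k$ if $\psi$ has a finite model, and order $0$ otherwise. By Trakhtenbrot's (1950) theorem, the order is therefore uncomputable over a suitable vocabulary. Our algorithm will not need to compute it.

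## 3 The Learning to Reason Framework

A *reasoner* is given $n$ and a tolerance $\gamma\in(0,1]$. In each trial it receives a query $Q\in\mathcal Q_n$ and predicts a number $\hat y$. If $(\hat y-\mathbf{Pr}_{\mathcal P}(Q))^2>\gamma$, it makes a *mistake* and is told $\mathbf{Pr}_{\mathcal P}(Q)$.

**Definition 3** A reasoner is an *efficient MB-L2R algorithm* for $\mathcal Q$ if, for all environments and query sequences, its number of mistakes is polynomial in $n$ and $1/\gamma$, and its time per trial is polynomial in $n$, $1/\gamma$ and the size of the queries and feedback.

The time of a trial includes the update. Our lower bounds also apply to randomized reasoners, whose mistakes are counted in expectation.

In the PAC variant, the reasoner receives independent queries from an unknown distribution over $\mathcal Q_n$, labelled with their probabilities. A hypothesis is *$(\epsilon,\gamma)$-good* if it makes a mistake on a fresh query with probability at most $\epsilon$. An *efficient PAC-L2R algorithm* returns such a hypothesis with probability at least $1-\delta$, and its sample size, learning time and evaluation time are polynomial, now also in $1/\epsilon$ and $1/\delta$. An efficient deterministic MB-L2R algorithm that changes state only after mistakes yields an efficient PAC-L2R algorithm (Koriche, 2008, Proposition 1).

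Since $O(d/\gamma)$ mistakes always suffice when time is unlimited, the obstacle to learning is computational. We express it through local generators (Goldreich, 2000). An *$r$-local generator* with seed length $N$ and $m$ outputs consists of a predicate $F:\{\pm1\}^r\to\{\pm1\}$ and tuples $z^1,\dots,z^m\in[N]^r$. It maps a seed $x:[N]\to\{\pm1\}$ to the string

$$G(x)_i=F\big(x(z^i_1),\dots,x(z^i_r)\big),\qquad i\in[m].$$

It is *secure against size $s$* if no circuit of size at most $s$ distinguishes $G(x)$, for uniform $x$, from a uniform string with advantage greater than $1/8$.

**Assumption 1 (constant locality)** *For every integer $s\ge2$, there are a constant $r$ and a family of $r$-local generators with seed length $N$ and $N^s$ outputs which, for every $K$, is secure against size $N^K$ for all large $N$.*

**Assumption 2 (growing locality)** *There are $\eta>0$, an integer $\kappa\ge2$, and a family of $r$-local generators with seed length $r^\kappa$ and $m_r=\lceil r^{\eta r}\rceil$ outputs which, for every $K$, is secure against size $m_r^K$ for all large $r$.*

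Assumption 1 follows from a pseudorandom generator in $\mathrm{NC}^0$ with $N^{1+\Omega(1)}$ outputs, secure against polynomial-size circuits: compose it with itself, and keep the outputs that use the most frequent predicate. A version for random tuples underlies the results of Daniely & Vardi (2021).

Assumption 2 is of the kind proposed by Applebaum & Raykov (2016). The usual candidate takes random tuples and the XOR-MAJ predicate (Applebaum & Lovett, 2018). We need only *one* secure choice of tuples for each $r$. We do not assume security on every expander, which has been questioned by Oliveira et al. (2019).

The following standard argument turns security into a lower bound.

**Lemma 2** *Let $G$ be a generator with $m$ outputs, $Q_1,\dots,Q_m$ be queries, and $\alpha,\beta,\gamma$ be rationals with $0<\gamma<\beta^2$. Suppose that for each seed $x$, some environment $\mathcal P_x$ satisfies $\mathbf{Pr}_{\mathcal P_x}(Q_i)=\alpha+\beta G(x)_i$ for all $i$. Let $t$ bound the bit lengths of these queries and numbers. If $G$ is secure against size $(mt)^{K_0}$, for a suitable absolute constant $K_0$, then:*

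1. *A reasoner taking time $t$ per trial makes at least $3m/8$ expected mistakes on $Q_1,\dots,Q_m$ in some $\mathcal P_x$.*
2. *Suppose a PAC reasoner uses at most $m/8$ queries drawn uniformly from this list, and has learning and evaluation time $t$. Then in some $\mathcal P_x$, its hypothesis fails to be $(1/8,\gamma)$-good with probability greater than $1/8$.*

*Proof* Given $w\in\{\pm1\}^m$, simulate the reasoner as if $Q_i$ had probability $\alpha+\beta w_i$, and reject if it exceeds its time bound. Since $\gamma<\beta^2$, a prediction is correct for at most one value of $w_i$.

For part 1, choose $i$ uniformly and accept if the $i$th prediction is correct. For uniform $w$, this happens with probability at most $1/2$. If the claim were false, it would happen with probability greater than $5/8$ for $w=G(x)$.

For part 2, accept if the hypothesis is correct on a fresh uniform index. That index occurs in the sample with probability at most $1/8$, so a uniform $w$ is accepted with probability at most $9/16$. If the claim were false, $G(x)$ would be accepted with probability at least $49/64$.

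In both cases the advantage exceeds $1/8$. Fixing the random choices gives a circuit of size $(mt)^{O(1)}$ with at least that advantage. □

## 4 Learning to Reason by Hamming Votes

The algorithm HV-L2R is shown in Figure 1. Here $\mathrm{dist}(a,b)$ is the number of positions at which $a$ and $b$ differ, and $0^0=1$. The algorithm is a kernel Perceptron with a kernel of the type introduced by Aitchison & Aitken (1976). A trial takes time polynomial in the size of the query, $\log(1/\gamma)$, and the number of earlier mistakes.

**Fig. 1** The HV-L2R algorithm

> **Initialization:** let $\theta$ be the largest power of two with $\theta\le\sqrt\gamma$, and let $KB$ be an empty list.
>
> **Trials:** on receiving a query $\varphi(a)$ with $k$ constants,
>
> 1. compute the score $\displaystyle\theta\sum_{(\varphi,b,s)\in KB}s\Big(\frac{k}{k+1}\Big)^{\mathrm{dist}(a,b)}$, summing over the entries with template $\varphi$;
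> 2. predict the point of $[0,1]$ nearest to the score;
> 3. after a mistake, append $(\varphi,a,s)$ to $KB$, with $s=1$ if the prediction was too low and $s=-1$ if it was too high.

**Theorem 1** *For every query language and every environment, the number of mistakes of HV-L2R is at most*

$$\frac{11}{\gamma}\sum_{(\varphi,T,y)\in\Pi_n}(4k_\varphi)^{|T|},$$

*where $k_\varphi$ is the number of placeholders of $\varphi$.*

*Proof* For a template with $k$ placeholders and $T\subseteq[k]$, put $w_T=k^{k-|T|}/(k+1)^k$. Then $1/w_T\le e\,k^{|T|}$. Associate with the query $\varphi(a)$ the vector $\Psi(\varphi(a))$ that has entry $\sqrt{w_T}$ at the coordinate $(\varphi,T,a_T)$, for every $T\subseteq[k]$, and is zero elsewhere. Queries with different templates have orthogonal vectors. By the binomial theorem,

$$\langle\Psi(\varphi(a)),\Psi(\varphi(b))\rangle=\sum_{T:\,a_T=b_T}w_T=\Big(\frac k{k+1}\Big)^{\mathrm{dist}(a,b)}.$$

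Thus each $\Psi(Q)$ is a unit vector, and the score of $Q$ is $\langle u,\Psi(Q)\rangle$, where $u=\theta\sum_{(\varphi,b,s)\in KB}s\,\Psi(\varphi(b))$.

Let $v$ have entry $c(\varphi,T,y)/\sqrt{w_T}$ at each pattern, and be zero elsewhere. By Lemma 1, $\mathbf{Pr}_{\mathcal P}(Q)=\langle v,\Psi(Q)\rangle$ for all $Q\in\mathcal Q_n$, and

$$\|v\|^2\le e\sum_{(\varphi,T,y)\in\Pi_n}(4k_\varphi)^{|T|}.$$

Clipping to $[0,1]$ moves a score toward the true probability without passing it. Hence a mistake on $Q$ implies $s\langle v-u,\Psi(Q)\rangle>\theta$, and

$$\|v-u-s\theta\Psi(Q)\|^2\le\|v-u\|^2-2\theta^2+\theta^2.$$

Since $u$ is initially zero, there are at most $\|v\|^2/\theta^2\le4\|v\|^2/\gamma$ mistakes. Finally, $4e<11$. □

The algorithm uses all sets of positions, but is charged only for the interactions. We now show that, for short alternation-free languages, the number of patterns is also an obstacle for every other reasoner.

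## 5 Tractable and Intractable Query Languages

### 5.1 Programming an Environment

A single witness can be expanded into a rich family of environments. The reason is that, without equality, a formula cannot tell an element from its copies.

**Lemma 3** *Let $T\ne\varnothing$ be an interaction of $\varphi$ with witness $(J,b^0,b^1)$. Let $C_0,C_1,\dots,C_k$ partition $[n]$, with $|C_0|\ge|J|$. There are integer multiples $\alpha\in[0,1]$ and $\beta_0\in(0,1]$ of $2^{-|T|}$ with the following property.*

*Let $F:\{\pm1\}^r\to\{\pm1\}$, and let $v_1,\dots,v_r:C_1\times\dots\times C_k\to\{\pm1\}$ each depend on a single position in $T$. Then some environment $\mathcal P$ satisfies, for all $a\in C_1\times\dots\times C_k$,*

$$\mathbf{Pr}_{\mathcal P}(\varphi(a))=\alpha+2^{-r}\beta_0\,F(v_1(a),\dots,v_r(a)).$$

*Proof* A map $h$ from $[n]$ onto the domain of $J$ defines a world $I_h$, in which an atom is true exactly when its image under $h$ is true in $J$. By induction on formulas,

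$$\varphi^{I_h}(a)=\varphi^J(h(a_1),\dots,h(a_k)). \tag{2}$$

The atomic case uses the absence of equality, and the quantifier case uses surjectivity.

For $\sigma\in\{\pm1\}^T$, let $g(\sigma)=\varphi^J(b^S)$ with $S=\{j:\sigma_j=-1\}$. Write its Fourier expansion as

$$g(\sigma)=\sum_{S\subseteq T}\hat g(S)\prod_{j\in S}\sigma_j.$$

The coefficients are integer multiples of $2^{-|T|}$, and $\hat g(T)\ne0$ by (1). Put $\alpha=\hat g(\varnothing)$ and $\beta_0=|\hat g(T)|$.

Call $u(a)=\prod_{j\in T}u_j(a_j)$, with $u_j:C_j\to\{\pm1\}$, a *sign product*. Given such a product and $\sigma\in\{\pm1\}^T$, define a map $h_\sigma$ as follows.

- It maps $C_0$ onto the domain of $J$.
- For $j\in[k]\setminus T$, it maps $C_j$ to $b^0_j$.
- For $j\in T$, it maps $c\in C_j$ to $b^0_j$ if $\sigma_ju_j(c)=1$, and to $b^1_j$ otherwise.

By (2), the truth value of $\varphi(a)$ in $I_{h_\sigma}$ is $g\big((\sigma_ju_j(a_j))_{j\in T}\big)$.

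Now draw $\sigma$ uniformly subject to $\prod_{j\in T}\sigma_j=1$. The expectation of $\prod_{j\in S}\sigma_j$ is $1$ for $S\in\{\varnothing,T\}$ and $0$ otherwise. So $\varphi(a)$ has probability $\alpha+\hat g(T)u(a)$. Since $T\ne\varnothing$, sign products are closed under negation. Hence $\alpha+\beta_0u$ is realized by an environment for every sign product $u$. By mixing environments, so is $\alpha+\beta_0f$ for every convex combination $f$ of sign products.

It remains to check that $2^{-r}F(v_1,\dots,v_r)$ is such a combination. It equals

$$\sum_{S\subseteq[r]}2^{-r}\hat F(S)\prod_{i\in S}v_i.$$

Each function $\pm\prod_{i\in S}v_i$ is a sign product, and $\sum_S2^{-r}|\hat F(S)|\le1$. Any remaining weight is split equally between the constants $1$ and $-1$. □

The probabilities in Lemma 3 are exact. This matters because the reasoner receives exact feedback, and a small residual term could reveal the seed.

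### 5.2 Rank and Patterns

In this subsection and the next, $\mathcal Q$ is short and alternation-free. We fix a constant $C>0$ such that $\ell=\lceil C\log n/\log\log n\rceil$ bounds the lengths in $\mathcal Q_n$, and take $n$ sufficiently large. Then $\ell\to\infty$, $2^{\ell}=n^{o(1)}$ and $\ell^\ell=n^{O(1)}$.

**Lemma 4** *Every nonempty interaction of a template occurring in $\mathcal Q_n$ has a witness of size at most $\lfloor n/2\rfloor$.*

*Proof* Start from any witness $(J,b^0,b^1)$ for $T$, and keep the entries of $b^0$ and $b^1$. For each $S\subseteq T$, also keep a satisfying tuple for each existential constituent that is true at $b^S$, and a falsifying tuple for each universal constituent that is false at $b^S$. In the induced substructure, every constituent retains its truth value at every $b^S$. So (1) still holds. We have kept at most $2\ell+2^\ell\ell=n^{o(1)}$ elements. □

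The next step uses colour coding (Alon et al., 1995) to give each position its own constants.

**Lemma 5** *Suppose that $|\Pi_n|>\ell^{3\ell}$. There are a template $\varphi$, a nonempty interaction $T$, a partition $C_0,\dots,C_k$ of $[n]$ with $|C_0|=\lfloor n/2\rfloor$, and a set $X\subseteq C_1\times\dots\times C_k$ such that:*

1. *$\varphi(a)\in\mathcal Q_n$ for all $a\in X$;*
2. *the restrictions $a_T$, for $a\in X$, are distinct;*
3. *$|X|\ge|\Pi_n|/\ell^{3\ell}$.*

*Proof* A template, padded with blanks, is a word of length $\ell$ over $2\ell+s_0$ symbols, for a constant $s_0$. So there are at most $(4\ell+2s_0)^\ell\le\ell^{3\ell}$ pairs $(\varphi,T)$. Choose the pair with the most patterns. It has more than one, so $T\neq\varnothing$. For each of its patterns, select one tuple $a$ with $\varphi(a)\in\mathcal Q_n$ that gives rise to it.

Choose $C_0$ uniformly among the sets of size $\lfloor n/2\rfloor$. Place every other constant independently and uniformly in one of $C_1,\dots,C_k$. A selected tuple has $k\le n/4$ distinct entries. Hence it avoids $C_0$ with probability at least $4^{-k}$, and lies in $C_1\times\dots\times C_k$ with probability at least $(4k)^{-k}\ge(4\ell)^{-\ell}$.

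Some partition therefore retains at least this fraction of the selected tuples. Let $X$ consist of those tuples. Part 3 follows because $4\ell(4\ell+2s_0)\le\ell^3$ for large $\ell$. □

**Theorem 2** *For every short alternation-free language and all large $n$,*

$$\rho\le|\Pi_n|\le\ell^{3\ell}\rho.$$

*Consequently, HV-L2R makes at most $n^{O(1)}\rho/\gamma$ mistakes.*

*Proof* The first inequality is in Lemma 1. Since $\rho\ge1$, the second is immediate unless $|\Pi_n|>\ell^{3\ell}$. In that case take $\varphi$, $T$ and $X$ from Lemma 5. By Lemma 4, we may apply Lemma 3.

Let $V\subseteq\mathbb R^X$ be the column space of the truth matrix restricted to the rows $\varphi(a)$, $a\in X$. It contains $(\mathbf{Pr}_{\mathcal P}(\varphi(a)))_{a\in X}$ for every $\mathcal P$. Apply Lemma 3 with $F$ the product of its arguments, then with $-F$, and subtract. This shows that $V$ contains the restriction to $X$ of every sign product.

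The $\pm1$ vectors span $\mathbb R^{C_j}$, so the sign products span all functions on $\prod_{j\in T}C_j$. As the restrictions $a_T$ are distinct, $V=\mathbb R^X$. Hence $\rho\ge|X|\ge|\Pi_n|/\ell^{3\ell}$.

Theorem 1 now bounds the mistakes by $11(4\ell)^\ell\ell^{3\ell}\rho/\gamma$. □

### 5.3 The Rank Dichotomy

The set $X$ may be sparse and irregular, and need not contain a large product of sets. Nevertheless, it can be mapped onto a full grid, one position at a time. The proof is in the Appendix.

**Lemma 6** *Let $r\ge1$ and $B\ge2$ be integers with $B\ge2r\ln B$. Let $Y\subseteq D_1\times\dots\times D_t$, where the $D_j$ are finite sets, and suppose that $|Y|\ge(2B^2)^{r+t}$. There are integers $s_1,\dots,s_t\ge0$ with sum $r$, and maps $h_j:D_j\to[B]^{s_j}$, such that*

$$y\mapsto(h_1(y_1),\dots,h_t(y_t))$$

*maps $Y$ onto $[B]^r$.*

We can now state the structure theorem. It needs no complexity assumption.

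**Theorem 3** *Let $\mathcal Q$ be short and alternation-free, and let $n$ be large. Let $r\ge\ell$ and $B\ge2$ be integers such that*

$$B\ge2r\ln B\qquad\text{and}\qquad\rho\ge\ell^{3\ell}(2B^2)^{2r}.$$

*There are queries $Q_z\in\mathcal Q_n$, for $z\in[B]^r$, and integer multiples $\alpha\in[0,1]$ and $\beta\in(0,1]$ of $4^{-r}$, with the following property. For every $F:\{\pm1\}^r\to\{\pm1\}$ and all $f_1,\dots,f_r:[B]\to\{\pm1\}$, some environment $\mathcal P$ satisfies*

$$\mathbf{Pr}_{\mathcal P}(Q_z)=\alpha+\beta F(f_1(z_1),\dots,f_r(z_r))\qquad\text{for all }z\in[B]^r.$$

*Proof* Since $|\Pi_n|\ge\rho$, Lemma 5 gives $\varphi$, $T$ and $X$ with $|X|\ge(2B^2)^{2r}$. As $|T|\le r$, Lemma 6 applies to $Y=\{a_T:a\in X\}$. We obtain a map $H:C_1\times\dots\times C_k\to[B]^r$ with $H(X)=[B]^r$, each of whose $r$ components depends on a single position in $T$.

For each $z$, choose $a\in X$ with $H(a)=z$, and set $Q_z=\varphi(a)$. Now apply Lemma 3, using the witness of Lemma 4 and the functions $v_i(a)=f_i(H(a)_i)$. The result follows with $\beta=2^{-r}\beta_0$. □

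**Theorem 4** *Under Assumption 2, there is $b>0$ such that every short alternation-free language has a constant $c$ with the following property. Consider any reasoner whose time per trial is polynomial in $n$, $\rho$, $1/\gamma$ and the size of its inputs. For all large $n$ with $\rho\ge n^c$, it makes at least $\rho^b$ expected mistakes in some environment, at some tolerance $\gamma\ge\rho^{-o(1)}$.*

*Likewise, a PAC reasoner with such polynomial learning and evaluation time needs more than $\rho^b$ examples for $\epsilon=\delta=1/8$.*

*Proof* Choose $c\ge1$ such that $n^c\ge\ell^{8\kappa\ell}$. Let $r$ be the largest integer with $r^{8\kappa r}\le\rho$. Then $r\ge\ell$, so $r$ tends to infinity with $n$. By maximality, $\rho<r^{16\kappa r}$ for large $n$.

Put $B=r^\kappa$. For large $n$ we have $B\ge2r\ln B$, and

$$\ell^{3\ell}(2B^2)^{2r}\le r^{3r}\,r^{6\kappa r}\le\rho.$$

So Theorem 3 applies.

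Let $G$ be the $r$-local generator of Assumption 2, with predicate $F$ and tuples $z^1,\dots,z^m\in[B]^r$. For a seed $x$, take $f_1=\dots=f_r=x$. The resulting environment gives $Q_{z^i}$ probability $\alpha+\beta G(x)_i$.

Set $\gamma=2^{-4r-1}<\beta^2$. Since $\log\rho\ge r\log r$, we have $\gamma\ge\rho^{-o(1)}$. Moreover, $m\ge r^{\eta r}\ge\rho^{\eta/(16\kappa)}$. The running time of the reasoner is $\rho^{O(1)}=m^{O(1)}$, so Lemma 2 applies for all large $n$. Both claims follow with $b=\eta/(17\kappa)$. □

**Theorem 5 (rank dichotomy)** *Under Assumption 2, the following are equivalent for every short alternation-free language $\mathcal Q$.*

1. *$\mathcal Q$ has an efficient MB-L2R algorithm.*
2. *$\mathcal Q$ has an efficient PAC-L2R algorithm.*
3. *The rank of $\mathcal Q$ is bounded by a polynomial in $n$.*
4. *HV-L2R is an efficient MB-L2R algorithm for $\mathcal Q$.*

*Statement 3 implies the others without any assumption.*

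*Proof* Theorem 2 shows that 3 implies 4. Statement 4 implies 1, and also 2 because HV-L2R changes state only after mistakes.

If 3 fails, then $\log\rho/\log n\to\infty$ along some sequence of values of $n$. Along this sequence, any polynomial in $n$ and $1/\gamma$ is $\rho^{o(1)}$ at the tolerance of Theorem 4. That theorem therefore excludes both 1 and 2. □

For conjunctive queries, the dichotomy says that efficient learning is possible only where memorizing the answers is already efficient.

**Corollary 1** *Under Assumption 2, a short language of positive or decomposable conjunctive queries has an efficient MB-L2R algorithm if and only if $|\mathcal Q_n|$ is bounded by a polynomial in $n$.*

*Proof* By Proposition 1, each query $\varphi(a)$ contributes its own pattern $(\varphi,[k],a)$. Hence $\rho\le|\mathcal Q_n|\le|\Pi_n|\le n^{O(1)}\rho$ by Theorem 2. Apply Theorem 5. □

The assumption can be removed for reasoners that use only statistical queries (Kearns, 1998). Such a reasoner sees no examples. Instead it submits functions $\chi$ with values in $[-1,1]$, and receives the expectation of $\chi(Q,\mathbf{Pr}_{\mathcal P}(Q))$ over a random query $Q$, up to an adversarial error $\tau$. The following bound is proved in the Appendix.

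**Proposition 2** *Every short alternation-free language has a constant $c$ with the following property. For all large $n$ with $\rho\ge n^c$, there are a distribution over $\mathcal Q_n$ and a tolerance $\gamma\ge\rho^{-o(1)}$ such that any reasoner that submits at most $q$ functions, and returns a $(1/4,\gamma)$-good hypothesis with probability at least $1/2$ in every environment, satisfies $q\tau^{-2}+4\ge\rho^{1/13}/2$.*

### 5.4 Arbitrary First-Order Templates

We restricted the quantifiers only in order to fit a witness into the domain. For a fixed template, any witness fits once $n$ is large. We can therefore drop the restrictions on length and quantifiers when the language consists of all instances of a template.

**Theorem 6** *For an equality-free first-order template $\varphi$ with $k$ placeholders and order $\omega$, consider the queries $\varphi(a)$, where $a$ ranges over all tuples of distinct constants.*

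1. *HV-L2R makes at most $22(4k^2n)^\omega/\gamma$ mistakes on these queries.*
2. *Under Assumption 1, for every integer $s\ge1$ there is an $r$, independent of $\varphi$, such that the following holds whenever $\omega\ge r$. At some constant tolerance depending on $\varphi$, every reasoner with polynomial time per trial makes at least $n^s$ expected mistakes in some environment, for all large $n$.*

*Proof* There are at most $(kn)^t$ patterns with $|T|=t$. Theorem 1 gives the bound $(11/\gamma)\sum_{t\le\omega}(4k^2n)^t$, and part 1 follows.

For part 2, let $r$ be the locality that Assumption 1 provides for $N^{s+1}$ outputs. Fix an interaction $T$ with $|T|\ge r$ and a witness for it. Let $C_1,\dots,C_k$ be disjoint sets of $N=\lfloor n/(2k)\rfloor$ constants, each identified with $[N]$. Let $C_0$ contain the other constants. For large $n$, Lemma 3 applies.

Choose $r$ positions in $T$. For $z\in[N]^r$, let $Q_z$ be the instance that has $z_1,\dots,z_r$ at these positions, and a fixed element of $C_j$ at every other position $j$. By Lemma 3, for each seed $x$ some environment gives $Q_{z^i}$ probability $\alpha+\beta G(x)_i$, where $\beta\ge4^{-k}$. With $\gamma=2^{-4k-1}$, Lemma 2 gives at least $3N^{s+1}/8$ expected mistakes. This exceeds $n^s$ for large $n$. □

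**Corollary 2** *Under Assumption 1, let $\Phi$ be any class of equality-free first-order templates. The instances of each $\varphi\in\Phi$ can be learned with polynomial time per trial and at most $f(\varphi,\gamma)\,n^s$ mistakes, for some function $f$ and one exponent $s$, if and only if the templates of $\Phi$ have bounded order.*

### 5.5 Limits of the Characterization

The bound on length and the exclusion of equality are both necessary in Theorem 5.

**Proposition 3** *There are alternation-free languages of superpolynomial rank with an efficient MB-L2R algorithm in each of the following cases.*

1. *The vocabulary has a binary symbol, and the length bound is any function in $\omega(\log n/\log\log n)$.*
2. *The vocabulary has a unary symbol, equality is allowed, and the length bound is any function tending to infinity.*

*Proof* Suppose that the queries are satisfiable and pairwise inconsistent. Their rank is then their number, and fewer than $1/\sqrt\gamma$ of them have probability greater than $\sqrt\gamma$. So the reasoner that predicts $0$ unless it has stored the answer is efficient.

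In case 1, take for each permutation $\pi$ of $[k]$ the query saying that $\mathsf E$ is irreflexive and transitive, and that $\mathsf E(\pi(i),\pi(i+1))$ holds for all $i<k$. These $k!$ queries are satisfiable, pairwise inconsistent, and of length $O(k)$. We can choose $k\le n$ in $\omega(\log n/\log\log n)$, so that $k!=n^{\omega(1)}$.

In case 2, take for each set of $k$ constants the query saying that $\mathsf R$ holds of exactly these constants. These $\binom nk$ queries have the same three properties. Let $k$ tend to infinity slowly. □

## 6 Related Work

### 6.1 Learning to Reason

The closest work is that of Koriche (2008), from which we take the model. His hitting, cluster and bounded cluster-width languages may contain long queries, and his estimates always come from a probability distribution. Theorem 5 does not cover long queries, and the estimates of HV-L2R need not be mutually consistent. On the other hand, our classification includes joins and negation, concerns all algorithms, and needs only the direction of each error. Under Assumption 2, it shows that weighted model counting makes no short alternation-free language efficiently learnable that HV-L2R does not already learn efficiently.

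Juba (2013), Belle & Juba (2019) and Ge & Juba (2026) learn to reason from partially observed worlds. That interface is different from ours, in which the reasoner never sees a world.

### 6.2 Kernels and Hardness of Learning

The potential argument in Theorem 1 is the classical analysis of additive updates (Novikoff, 1962). Khardon et al. (2005) studied the tension between fast convergence of multiplicative updates and efficient kernel implementation of additive ones. The new point here is that the bound for one fixed kernel is governed by the rank of the language, up to polynomial factors.

Encoding the tuples of a local generator as examples is the method of Daniely & Vardi (2021), and Lemma 2 follows it. Related computational barriers are known for coverage functions (Feldman & Kothari, 2014), noisy tensor completion (Barak & Moitra, 2016), and juntas (Vardi, 2026). Those results concern specific classes, for which the reduction can design its own examples. In Theorem 3 the language is arbitrary, and the hard instances must be found inside it. Proposition 2 combines that theorem with the orthogonality argument of Blum et al. (1994).

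### 6.3 Dichotomies for Relational Queries

Grohe (2007) classified the tractable classes of conjunctive queries of bounded arity, and Corollary 2 is modelled on statements of that form. Dalvi & Suciu (2012) classified unions of conjunctive queries by the cost of computing their probability in a known tuple-independent database. Our distribution is unknown and may have arbitrary correlations. Finally, van Bergerem et al. (2022) study the complexity of learning a first-order formula over a known structure. In our setting the formulas are the examples, and the structures are hidden.

## 7 Conclusions

For short alternation-free queries without equality, and under Assumption 2, an agent can efficiently learn to assign degrees of belief exactly when its queries span a space of polynomial dimension. A single voting algorithm then suffices. Under Assumption 1, the order of interaction plays the same role for arbitrary equality-free templates.

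Several questions remain. Proposition 3 shows that long queries and equality bring a second source of tractability, mutual exclusion, and a wider classification would have to combine it with rank. Our lower bounds use tolerances that decrease with the rank or with the size of the template, so the boundary at one fixed tolerance is still open. It would also be useful to know which languages remain learnable when the estimates must come from a probability distribution.

## Appendix

*Proof of Proposition 1* It suffices to find $J,b^0,b^1$ such that $\varphi^J(b^S)=1$ exactly when $S=[k]$.

For a positive query, let $J$ have domain $\{0,1\}$, and let each relation hold only of the all-ones tuple. Take $b^0=(0,\dots,0)$ and $b^1=(1,\dots,1)$. Every placeholder occurs in an atom, so the claim follows.

For a decomposable query $\varphi(a)$, let $H_i$ be the set of instances of the atom of the $i$th conjunct over the domain $\{0,\dots,k\}$, with $x_j$ read as $j$. These sets are disjoint. Indeed, sending $j$ to $a_j$ and $0$ to any constant would turn a common element into a common ground instance.

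Let $J$ have domain $\{0,\dots,k\}\times\{0,1\}$, and put $b^e_j=(j,e)$. Consider an atom of $J$ whose first components form an element of $H_i$. Choose its truth value so that the literal of the $i$th conjunct is true exactly when the second component is $1$ at every argument occupied by a placeholder in that conjunct. Make all other atoms false.

Whatever its quantifier, the $i$th conjunct is then true at $b^S$ exactly when $S$ contains the indices of all its placeholders. Every placeholder occurs in a conjunct, so the claim follows. □

*Proof of Lemma 6* Put $q=B^2$. Say that a set $W$ of $t$-tuples has *profile* $s=(s_1,\dots,s_t)$ if it has a nonempty subset whose prefix tree has exactly $q^{s_j}$ children at every node of depth $j-1$, for each $j$. Write $|s|=\sum_js_j$. By pruning the tree, any entry of a profile can be decreased.

We first prove a counting inequality in the style of Pajor's (1985) form of the Sauer–Shelah lemma:

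$$|W|\le\sum_{s\text{ profile of }W}q^{|s|+t}. \tag{3}$$

This is clear for $t=0$. For $t\ge1$, let $W_c$ be the set of suffixes of the tuples that begin with $c$. Let $N(s')$ be the number of $c$ for which $W_c$ has profile $s'$. By induction,

$$|W|=\sum_c|W_c|\le\sum_{s'}N(s')\,q^{|s'|+t-1}.$$

If $N(s')\ge1$ and $s_1=\lfloor\log_qN(s')\rfloor$, then $(s_1,s')$ is a profile of $W$, and $N(s')<q^{s_1+1}$. This proves (3).

There are fewer than $2^{r+t}$ sequences with $|s|<r$, and each contributes less than $q^{r+t}$ to (3). Since $|Y|\ge(2q)^{r+t}$, the set $Y$ has a profile with $|s|\ge r$. After pruning, it has one with $|s|=r$. Fix a corresponding tree.

Choose all values of the maps $h_j:D_j\to[B]^{s_j}$ independently and uniformly. Consider a node of depth $j-1$ with $s_j\ge1$. Its $B^{2s_j}$ children carry distinct elements of $D_j$. So a given value in $[B]^{s_j}$ is missed by all of them with probability at most

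$$(1-B^{-s_j})^{B^{2s_j}}\le e^{-B}.$$

At each such level, there are $B^{2(s_1+\dots+s_{j-1})+s_j}\le B^{2r-1}$ pairs of a node and a value. There are at most $r$ such levels, and $r<B$. The probability that some value is missed at some node is therefore less than $B^{2r}e^{-B}\le1$.

Fix maps for which no value is missed. Given $z\in[B]^r$, split it into blocks of lengths $s_1,\dots,s_t$. Descend the tree, choosing at step $j$ a child that $h_j$ maps to the $j$th block; if $s_j=0$, take the only child. The leaf reached is an element of $Y$ that is mapped to $z$. □

*Proof of Proposition 2* Choose $c$ with $n^c\ge\ell^{13\ell}$, and let $r$ be the largest integer with $r^{13r}\le\rho$. For large $n$, we have $r\ge\ell$ and $\rho<r^{26r}$. Let $B$ be a power of two with $r^2\le B<2r^2$. Then $B\ge2r\ln B$ and $\ell^{3\ell}(2B^2)^{2r}\le r^{13r}$, so Theorem 3 applies. Also $B^r\ge\rho^{1/13}$. Take $\gamma=2^{-4r-1}$, and draw $Q_z$ with $z$ uniform.

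Let $M$ be a $B\times B$ Hadamard matrix. The functions $F_v(z)=\prod_iM(v_i,z_i)$, for $v\in[B]^r$, are orthonormal. By Theorem 3, each $v$ has an environment in which $Q_z$ has probability $\alpha+\beta F_v(z)$. For a submitted function $\chi$, write

$$\chi(Q_z,\alpha+\beta F_v(z))=\chi_0(z)+\chi_1(z)F_v(z),$$

where $\chi_0$ and $\chi_1$ do not depend on $v$, and $|\chi_1|\le1$. Let the oracle answer $\mathbb E\chi_0$ whenever this is within $\tau$ of the truth. By Bessel's inequality, that is the case for all but $\tau^{-2}$ values of $v$.

Fix the coins of the reasoner, and consider the run in which every answer is $\mathbb E\chi_0$. It is the actual run for all but $q\tau^{-2}$ values of $v$. If its hypothesis is $(1/4,\gamma)$-good for $v$, then comparing the predictions with $\alpha$ gives a $\pm1$ function whose correlation with $F_v$ is at least $1/2$. By Bessel's inequality again, this holds for at most four values of $v$. Averaged over $v$ and the coins, the success probability is thus at most $(q\tau^{-2}+4)/B^r$. □
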